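# State complexity of rare-switching tracking: a short proof and the frontier at every tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric binary Markov signal with switching probability $r$ is observed through a fixed binary symmetric channel of error $\eta\in(0,1/2)$. Petkov proved that a time-homogeneous randomized controller needs asymptotically $2\log(1/r)/\log((1-\eta)/\eta)$ states to approach the causal Bayes error, in the iterated limit where $r$ and then the relative excess error tend to zero. We give a short self-contained proof. The converse evaluates one stationary cut inequality on a greedily chosen grid, and the upper bound sums the flow equations of a counter. The same argument determines the leading state coefficient as $r\downarrow0$ at every fixed positive relative excess. This includes the small tolerances that Petkov left open.

**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 94A15, 60J10.

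**Keywords.** finite-memory inference; hidden Markov models; rare transitions; state complexity; stationary flow.

## 1 Introduction and results

A controller that follows a rarely changing bit must store enough evidence to ignore noise, yet discard that evidence quickly after a change. Petkov [1] asked how many states this takes when the controller has private coins but no clock. His main theorem gives the leading coefficient in the nearly-Bayes limit. At a fixed relative excess error, he found the coefficient for a class of counters, and for general controllers above a threshold depending on the channel. We obtain all three results from one argument, which also removes the threshold.

**Related work.** Ordering memory states by likelihood ratio and balancing the stationary flow across a cut goes back to Hellman and Cover [2], who treated a static hypothesis. The survey [3] covers later developments. Bounded memory in a changing environment is studied in [4, 5]. The rare-transition Bayes error is classical [6, 7], and we rederive the case needed here.

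Several ingredients come from [1], and all are proved again below. Our Lemma 3 is a form of the covering bound inside the proof of [1, Lemma 4]. Testing that bound at single points is the idea of [1, Lemma 15]. Our counter is the one in [1, Proposition 10], and stationary edge flow is used for a converse in [1, Section 10]. The new step is the choice of test points in Lemma 4. Its interpolation between neighbouring likelihood ratios resembles the channel upgrading of Tal and Vardy [8].

### 1.1 Model and conventions

The signal $S_t\in\{+,-\}$ is a stationary fair Markov chain that flips with probability $r\in(0,1/2)$ at each step. Given the signal, the observations $O_t$ are independent, and $O_t\ne S_t$ with probability $\eta\in(0,1/2)$. Logarithms are natural, $u_+=\max\{u,0\}$, and
$$p=1-\eta,\qquad q=\eta,\qquad a=\log(p/q),\qquad D=(p-q)a,\qquad L=\log(1/r).$$
All limits keep $\eta$ fixed.

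A *device* is a pair of stochastic matrices $K_+,K_-$ on a finite set. Its state $Y_t$ is drawn from $K_{O_t}(Y_{t-1},\cdot)$ using fresh private randomness. A *stationary device* is a device together with any stationary law of the chain $(S_t,Y_t)$; reducible kernels and mixtures are allowed. Its *error* is the MAP error for deciding $S_t$ from $Y_t$.

Let $e_m$ be the infimum of this error over stationary devices with at most $m$ states. Let $e_B$ be the MAP error for deciding $S_t$ from all observations up to time $t$. Define
$$m_\epsilon=\min\{m:e_m\le(1+\epsilon)e_B\},\qquad \min\emptyset=\infty .$$

A *sign-decoded counter* is a device on $\{-n,\dots,n\}$ in which each observation proposes a unit step in its own direction. Steps beyond the endpoints are suppressed. Every other step is accepted with a probability in $(0,1]$, which may depend on $r$, on the distance from zero, and on whether the step is inward or outward. The decision is the sign of the state, with a fixed convention at zero. Let $m_\epsilon^{\mathrm{BD}}$ be the least number of states for which this decision can have stationary error at most $(1+\epsilon)e_B$. Since MAP decoding is optimal, $m_\epsilon\le m_\epsilon^{\mathrm{BD}}$.

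The proof uses a single function,
$$k(h)=\big(\min\{p(1-e^{-h}),\ q(e^{2a-h}-1)\}\big)_+ .$$
It vanishes outside $(0,2a)$. It rises along the first branch to $k(a)=p-q$ and then falls along the second. On $[a,2a)$ its reciprocal is convex, because there $1/k(h)=q^{-1}\sum_{j\ge1}e^{j(h-2a)}$.

For $a\le b\le2a$ put $\Gamma(b)=b\,k(b)$. This function decreases strictly from $\Gamma(a)=D$ to $\Gamma(2a)=0$. Indeed, $a>1-q/p$ gives, for $b<2a$,
$$\frac{\Gamma'(b)}{\Gamma(b)}=\frac1b-1-\frac q{k(b)}\le\frac1a-\frac p{p-q}<0 .$$
Hence each $\epsilon>0$ determines a unique $b_\epsilon\in(a,2a)$ with $\Gamma(b_\epsilon)=D/(1+\epsilon)$, and $b_\epsilon\downarrow a$ as $\epsilon\downarrow0$.

**Theorem 1 (Frontier at every fixed tolerance).** *For every fixed $\eta\in(0,1/2)$ and $\epsilon>0$,*
$$\lim_{r\downarrow0}\frac{m_\epsilon}{L}=\lim_{r\downarrow0}\frac{m_\epsilon^{\mathrm{BD}}}{L}=\frac2{b_\epsilon}.$$

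**Corollary 2 (Nearly-Bayes coefficient).** *For every fixed $\eta\in(0,1/2)$,*
$$\lim_{\epsilon\downarrow0}\liminf_{r\downarrow0}\frac{m_\epsilon}{L}=\lim_{\epsilon\downarrow0}\limsup_{r\downarrow0}\frac{m_\epsilon}{L}=\frac2a .$$

Corollary 2 is the main result, Theorem 1, of [1]. Our Theorem 1 also contains Theorems 2 and 3(i) of [1], and it replaces the lower estimate in Theorem 3(ii) by the exact limit.

The proof is shorter for three reasons. A grid with at most one step per state replaces the integrated covering bound and its differential inequality. Two sums of flow inequalities replace the Poisson equation, hitting-time estimates and couplings used for the counter. Finally, the Bayes lower bound is a special case of the finite-state converse. The passage-time analysis of [1, Sections 8–10] is not needed either.

## 2 Posterior-covering converse on an adapted grid

Fix a stationary device of error $E$ and discard its states of probability zero. Define row vectors of masses before and after an update:
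$$\begin{aligned}x_i&=\Pr(S_t=+,\,Y_{t-1}=i),&\qquad x_i'&=\Pr(S_t=+,\,Y_t=i),\\ y_i&=\Pr(S_t=-,\,Y_{t-1}=i),& y_i'&=\Pr(S_t=-,\,Y_t=i).\end{aligned}$$
Each vector has total mass $1/2$. We write $x(A)=\sum_{i\in A}x_i$, and likewise for the others. The update rule gives
$$x'=x(pK_++qK_-),\qquad y'=y(qK_++pK_-).\tag{1}$$
Stationarity gives $x=(1-r)x'+ry'$ and $y=(1-r)y'+rx'$, that is,
$$x'-x=y-y'=r(x'-y').\tag{2}$$
In particular $x_i,y_i>0$. Put
$$z_i=\log(x_i/y_i),\qquad w_i=\min\{x_i,y_i\},\qquad W=\sum_iw_i .$$
By (2), $w_i=\min\{x_i',y_i'\}+r|x_i'-y_i'|$, so $W\le E+r$.

**Lemma 3 (Cut inequality).** *For every $s\ge2a$,*
$$\sum_{i:\,z_i>0}w_i\,k(s-z_i)\ \ge\ r\big(\tfrac12-e^{s-a}W\big).$$

*Proof.* Let $\tau=e^{s-a}>1$, $A=\{i:x_i>\tau y_i\}$ and $\delta=x'(A)-y'(A)$. We have $y_i=w_i$ on $A$ and $x_i\le\tau w_i$ off $A$. By (2), $(1-2r)\delta=x(A)-y(A)\ge0$. Therefore
$$\delta\ge x(A)-y(A)=\tfrac12-x(A^c)-y(A)\ge\tfrac12-\tau W .$$

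Put $\alpha_i=px_i-\tau qy_i$ and $\beta_i=qx_i-\tau py_i$, so that $\alpha_i\ge\beta_i$ and $\alpha_i+\beta_i=x_i-\tau y_i$. Evaluate $x'(A)-\tau y'(A)$ first by (2) and then by (1):
$$\sum_i(\alpha_i+\beta_i)_++r(1+\tau)\delta=\sum_i\big[\alpha_iK_+(i,A)+\beta_iK_-(i,A)\big]\le\sum_i\big[(\alpha_i)_++(\beta_i)_+\big].$$
Since $x_i=y_ie^{z_i}$ and $p=qe^a$,
$$(\alpha_i)_++(\beta_i)_+-(\alpha_i+\beta_i)_+=\big(\min\{\alpha_i,-\beta_i\}\big)_+=\tau y_i\,k(s-z_i).$$
Thus $\sum_iy_ik(s-z_i)\ge r\delta$. A nonzero term has $z_i>s-2a\ge0$, and then $y_i=w_i$. □

The next lemma concerns arbitrary finite families of numbers.

**Lemma 4 (Greedy grid).** *Let $H,c>0$. Suppose that real numbers $z_i$ and weights $w_i\ge0$, indexed by a finite set $I$, satisfy*
$$\sum_{i\in I}w_i\,k(s-z_i)\ge c\qquad(2a\le s\le2a+H).$$
*Then there are $h_1,\dots,h_N\in[a,2a)$ with*
$$N\le|I|,\qquad\sum_jh_j\ge H,\qquad\sum_{i\in I}w_i\ge c\sum_j\frac1{k(h_j)} .$$

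*Proof.* **The grid.** Start at $s_0=2a+H$. As long as $s_{j-1}>2a$, the hypothesis provides a point $z_i$ in $(s_{j-1}-2a,s_{j-1})$. Let $\zeta_j$ be the largest such point, and set
$$s_j=\min\{s_{j-1}-a,\ \zeta_j\},\qquad h_j=s_{j-1}-s_j\in[a,2a).$$
Stop at the first $N$ with $s_N\le2a$. Then $\sum_jh_j\ge H$. The cells $[s_j,s_{j-1})$ are disjoint and the $j$th contains $\zeta_j$, so $N\le|I|$.

**A sum of tents.** Put
$$f_j(z)=\frac{k(s_{j-1}-z)}{k(h_j)},\qquad\Phi=\sum_{j=1}^Nf_j .$$
We claim that $\Phi(z_i)\le1$ for every $i$.

The function $f_j$ vanishes outside $(s_{j-1}-2a,s_{j-1})$. Since all steps have length at least $a$, the only grid point in that interval is $s_j$, where $f_j=1$. Hence $\Phi\le1$ at every grid point. Above $s_0$ we have $\Phi=0$. Below $s_N$ we have $\Phi=f_N\le1$, because $k$ is nonincreasing on $[a,\infty)$.

It remains to treat a point $z_i\in(s_j,s_{j-1})$. In this case $\zeta_j>s_j$, so $h_j=a$. As a function of $e^z$, each $f_l$ is a piecewise linear tent, and it is convex on any interval whose interior avoids its peak. That peak is at $z=s_{l-1}-a\in[s_l,s_{l-1})$. For $l\neq j$ it lies in another cell, and for $l=j$ it is the endpoint $s_j$. So $\Phi$ is convex in $e^z$ for $z\in[s_j,s_{j-1}]$. Its endpoint values are at most $1$, which proves the claim.

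**Summation.** By the claim and the hypothesis at $s_0,\dots,s_{N-1}$,
$$\sum_iw_i\ \ge\ \sum_iw_i\Phi(z_i)\ =\ \sum_j\frac1{k(h_j)}\sum_iw_i\,k(s_{j-1}-z_i)\ \ge\ c\sum_j\frac1{k(h_j)} .\qquad\square$$

**Proposition 5 (Converse).** *For each small $r$, take a stationary device with at most $m(r)$ states and error $E(r)$. Suppose that $E(r)=O(rL)$ as $r\downarrow0$. Then, for all sufficiently small $r$, there is $h(r)\in[a,2a)$ such that*
$$m(r)\,h(r)\ge(2-o(1))L,\qquad E(r)\,\Gamma(h(r))\ge(1-o(1))\,rL .$$

*Proof.* Take $H=L-2\log L$. Since $W=O(rL)$, we have $e^{H+a}W=O(1/L)$. By Lemma 3, the states with $z_i>0$ satisfy the hypothesis of Lemma 4 with
$$c=r\big(\tfrac12-e^{H+a}W\big)=\big(\tfrac12-o(1)\big)r .$$
Exchanging the labels $+$ and $-$ gives the same for the states with $z_i<0$, placed at $-z_i$.

Pool the two resulting lists of lengths. The two sets of states are disjoint, so the pooled list has $N\le m(r)$ entries. Their mean $h=h(r)$ lies in $[a,2a)$, and $m(r)h\ge Nh\ge2H$. By convexity of $1/k$,
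$$E+r\ \ge\ W\ \ge\ \frac{cN}{k(h)}\ =\ \frac{cNh}{\Gamma(h)}\ \ge\ \frac{2cH}{\Gamma(h)} .$$
Multiply by $\Gamma(h)$, and use $\Gamma(h)\le D$ and $H\sim L$. □

## 3 A counter witness by stationary flow

Fix $b\in[a,2a)$, and put $\lambda=e^{a-b}\in(0,1]$ and $n=\lceil L/b\rceil$. Consider the sign-decoded counter on $\{-n,\dots,n\}$ that accepts outward steps with probability $1$ and inward steps with probability $\lambda$. The chain $(S_t,Y_t)$ is irreducible and can hold at an endpoint, so it converges to a unique stationary law.

**Proposition 6.** *For fixed $b\in[a,2a)$, the stationary error of this counter's sign decision is at most $rL/\Gamma(b)+O(r)$ as $r\downarrow0$.*

*Proof.* Let $A=\{j,\dots,n\}$. By (1), $x'(A)-x(A)$ is the net flow of $x$ from $j-1$ to $j$. By (2), it is at most $r/2$. Thus
$$p\,x_{j-1}-\lambda q\,x_j\le r/2\qquad(1\le j\le n),\tag{3}$$
$$\lambda p\,x_{j-1}-q\,x_j\le r/2\qquad(-n<j\le0).\tag{4}$$
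Since $\lambda q/p=e^{-b}$, iterating (3) gives
$$x_0\le e^{-bn}+\frac r{2p(1-e^{-b})}=O(r).$$
Let $X=\sum_{i\le0}x_i$. Summing (4) gives $\lambda p(X-x_0)-q(X-x_{-n})\le nr/2$. Because $\lambda p-q=k(b)$,
$$X\le\frac{nr/2+x_0}{k(b)}=\frac{rL}{2\Gamma(b)}+O(r).$$
By symmetry, $\sum_{i\ge0}y_i$ obeys the same bound. The sign decision errs with probability at most $\sum_{i\le0}x_i'+\sum_{i\ge0}y_i'$. The result follows from $x'\le x/(1-r)$ and $y'\le y/(1-r)$. □

## 4 The Bayes scale from finite windows

**Proposition 7 (Bayes scale).** *As $r\downarrow0$, $e_B\sim rL/D$.*

*Proof.* For $b=a$ the counter is deterministic. Started from $Y_0=0$, its decision at time $t$ is a function of $O_1,\dots,O_t$, and so has error at least $e_B$. Letting $t\to\infty$ and applying Proposition 6 gives $e_B\le rL/D+O(r)$.

Conversely, storing the last $T$ observations defines a stationary device with $2^T$ states. For fixed $r$, its error tends to $e_B$ as $T\to\infty$, by martingale convergence. Choose $T=T(r)$ so that this error is at most $e_B+r=O(rL)$. Proposition 5 and $\Gamma\le D$ then give $D(e_B+r)\ge(1-o(1))rL$. □

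## 5 The matched cardinality coefficient

*Proof of Theorem 1.* **Upper bound.** Fix $b\in[a,b_\epsilon)$, so that $\Gamma(b)>D/(1+\epsilon)$. By Propositions 6 and 7, the counter with $2\lceil L/b\rceil+1$ states has sign error at most $(1+\epsilon)e_B$ for all small $r$. Hence $\limsup m_\epsilon^{\mathrm{BD}}/L\le2/b$. Letting $b\uparrow b_\epsilon$ gives
$$\limsup_{r\downarrow0}\frac{m_\epsilon^{\mathrm{BD}}}L\le\frac2{b_\epsilon}.$$

**Lower bound.** For small $r$, $m_\epsilon$ is finite by the upper bound. Choose a stationary device with at most $m_\epsilon$ states and error
$$E\le(1+\epsilon)e_B+r=(1+\epsilon+o(1))\,rL/D .$$
The second inequality of Proposition 5 gives $\Gamma(h(r))\ge(1-o(1))\Gamma(b_\epsilon)$. Since $\Gamma$ is strictly decreasing, $\limsup h(r)\le b_\epsilon$. The first inequality of that proposition now gives
$$\liminf_{r\downarrow0}\frac{m_\epsilon}L\ge\frac2{b_\epsilon}.$$
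As $m_\epsilon\le m_\epsilon^{\mathrm{BD}}$, both limits exist and equal $2/b_\epsilon$. □

*Proof of Corollary 2.* Both inner limits equal $2/b_\epsilon$, and $b_\epsilon\downarrow a$ as $\epsilon\downarrow0$. □

**Remark (Why no threshold appears).** The certificate of [1, Lemma 15] uses the gaps between consecutive points $z_i$, and gaps of length at most $a$ contribute nothing to it. In Lemma 4 a short gap is extended to a step of length exactly $a$. That step still uses up a state, and it contributes the full cost $1/k(a)$. All steps therefore lie in $[a,2a)$, where one application of Jensen's inequality is sharp.

## 6 Scope and open questions

The results concern the leading term as $r\downarrow0$, for a symmetric signal, a fixed binary symmetric channel and a fixed tolerance. They do not show that a counter is exactly optimal at any positive $r$, and no uniformity as $\eta\to1/2$ is claimed. We do not determine the second-order term of $m_\epsilon$, or the frontier for asymmetric signals and larger observation alphabets.

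## AI assistance disclosure

This note was written by Claude, an AI system made by Anthropic. It has not been peer reviewed or formally verified.
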